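# Cause–Effect Identifiability by Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principle of independent mechanisms states that, across domains, the distribution of a cause varies independently of the conditional distribution of its effect. The principle reveals the causal direction only if this independence fails for the reverse factorization, and that failure is usually assumed. We determine exactly when it occurs. For positive continuous densities on two compact spaces, one of them connected, both factorizations are independent if and only if the two marginals and the pointwise mutual information are mutually independent. The law of the domains is arbitrary. Consequently, the direction is identifiable whenever shifts of the cause reach the effect, and unlabeled data then carry information for anticausal prediction. The proof treats the two factorizations as a coupled pair of linear functional regressions.

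## 1 Introduction

A single joint distribution of two variables does not tell which of them is the cause. More can be learned from several *domains*, such as hospitals or experiments, whose densities are drawn from a meta-distribution $E$. Each density has two factorizations,
$$\theta(x,y)=\theta(x)\,\theta(y|x)=\theta(y)\,\theta(x|y).$$
If $X$ causes $Y$, the principle of *independent mechanisms* (Schölkopf et al. 2012) asks that the first two factors be independent under $E$. It is used to orient causal edges (Huang et al. 2020; Guo et al. 2023) and to explain when semi-supervised learning works.

Both uses need the last two factors to be dependent. We therefore ask: *for which meta-distributions are the mechanisms independent in both directions?*

Such meta-distributions exist, and they include the Dirichlet and normal–Wishart laws. For finite tables and Gaussian models they have been characterized by solving functional equations for a prior density (Geiger and Heckerman 1997, 2002; Rusakov and Geiger 2001). A general meta-distribution has neither finitely many parameters nor a density, and we know of no answer for it in the literature.

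Our starting point is an idea of Holzleitner, Pereverzyev and Zellinger (2023). For domain generalization, they regard each domain as one functional observation, and they model its dependence on the embedded input marginal by a linear operator. We observe that independent mechanisms make a linear model of this kind *exact*. Independence in both directions then gives two exact regressions, whose normal equations are rigid enough to answer the question. We obtain the following results.

- We characterize two-way independence on compact spaces, one of them connected, with no support, smoothness or parametric assumption on $E$.
- We prove in this setting the hypothesis of Schölkopf et al. (2012) that unlabeled data can help in the anticausal direction.
- We deduce identifiability of causal orderings, and consistency of a rule for deciding the direction.
- We show that on disconnected spaces every further exception contains an integer-valued statistic with a conjugate law.

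## 2 Background on Independent Mechanisms

### 2.1 Independent Mechanisms

Let $\mathcal X,\mathcal Y$ be compact metric spaces with reference probability measures $dx,dy$ of full support. Cubes and finite label sets are examples. Let $\mathcal D(\mathcal X)$ be the Polish space of strictly positive continuous probability densities on $\mathcal X$, with the uniform topology. A *domain* is a density $\theta\in\mathcal D(\mathcal X\times\mathcal Y)$. We write
$$\theta(x,y)=p(x)R(x,y)=q(y)S(y,x)=p(x)\,q(y)\,\rho(x,y).\tag{1}$$
Here $p,q$ are the marginals, $R,S$ are the conditionals, and $\log\rho$ is the pointwise mutual information.

Data follow the two-stage model of Blanchard et al. (2021). A domain $\theta$ is drawn from a Borel probability measure $E$, and pairs $(X_1,Y_1),(X_2,Y_2),\dots$ are then drawn independently from $\theta$. All functions in Eq. (1) are thus random. Consider the statements
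$$(\mathrm I_\to)\quad p\text{ and }R\text{ are independent},\qquad\qquad(\mathrm I_\leftarrow)\quad q\text{ and }S\text{ are independent}.$$
We call $E$ *reversible* if both hold. Given $(\mathrm I_\to)$, the direction is identifiable exactly when $E$ is not reversible.

### 2.2 Faithfulness and Parameter Independence

Guo et al. (2023) express $(\mathrm I_\to)$ through conditional independences of the sample, and they identify the graph under a faithfulness assumption. Reizinger et al. (2025) study cause and mechanism variability in the same framework. Huang et al. (2020) compare kernel measures of dependence for the two factorizations. Dhir et al. (2024) identify priors that factorize in both directions as the obstacle to Bayesian causal model selection. Montagna and Locatello (2026) need only two auxiliary environments, but assume invertible structural equations and faithfulness.

The closest results come from Bayesian networks, where reversibility is called *global parameter independence*. Geiger and Heckerman (1997) show that, together with local independence, it characterizes the Dirichlet law among priors with a positive density. Rusakov and Geiger (2001) derive the form of the prior density on finite tables without local independence. Geiger and Heckerman (2002) treat Gaussian models.

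## 3 Problem

Two gaps remain. First, a faithfulness assumption excludes reversible meta-distributions without saying which they are. It therefore cannot tell whether a particular model, such as label shift with varying class densities, is identifiable. Calling the exceptions nongeneric does not settle this, since the two most common Bayesian priors are among them.

Second, $(\mathrm I_\to)$ explains why unlabeled causes are useless for predicting effects, but not why unlabeled effects should be useful for predicting causes. Backward dependence and a benefit of unlabeled data have been proved for deterministic invertible mechanisms, under a covariance notion of independence (Daniušis et al. 2010; Janzing and Schölkopf 2015).

We address both gaps for noisy mechanisms and arbitrary $E$.

## 4 Summary of Results

### 4.1 Linear Operator Representation

Write $(pR)(y)=\int p(x)R(x,y)\,dx$, and let bars denote means under $E$. Since $q=pR$ and $p=qS$, reversibility gives
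$$q=p\bar R+\varepsilon,\quad\mathbb E[\varepsilon\mid p]=0,\qquad\qquad p=q\bar S+\varepsilon',\quad\mathbb E[\varepsilon'\mid q]=0.\tag{2}$$
These are function-on-function linear regressions with slopes $\bar R$ and $\bar S$.

**Remark 1.** Holzleitner et al. (2023) postulate a linear model on kernel mean embeddings, which are linear images of $p$. Here linearity is a consequence of independence, and it persists under every posterior of $E$. The proof uses this persistence to study Eq. (2) near a single domain.

### 4.2 Identifiability

We call $E$ *decoupled* if $p$, $q$ and $\rho$ are mutually independent. We call $E$ *responsive* if $q$ is not almost surely a function of $R$. Under $(\mathrm I_\to)$, responsiveness means that redrawing the distribution of the cause can change that of the effect. It holds in particular if $p$ and $q$ are dependent.

**Theorem 1.** *Suppose that $\mathcal X$ or $\mathcal Y$ is connected, or that $p$ or $q$ is almost surely bounded below by a fixed positive constant. Then $E$ is reversible if and only if it is decoupled. In particular, if $(\mathrm I_\to)$ holds and $E$ is responsive, then $(\mathrm I_\leftarrow)$ fails.*

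The value of $m$ unlabeled inputs to a Bayes predictor with $n$ labeled pairs is, under logarithmic loss, a conditional mutual information.

**Corollary 2.** *In the setting of Theorem 1, let $(\mathrm I_\to)$ hold. Then*
$$I(Y_{n+1};X_{n+2:n+m+1}\mid X_{1:n+1},Y_{1:n})=0\quad\text{for all }n\ge0,\ m\ge1.$$
*In the anticausal direction,*
$$I(X_{n+1};Y_{n+2:n+m+1}\mid Y_{1:n+1},X_{1:n})>0\quad\text{for some }n\ge0,\ m\ge1$$
*if and only if $E$ is not decoupled.*

For several variables, call an ordering *independent* if the conditionals of the variables given their predecessors are mutually independent. A set of nodes is *ancestral* if it contains the parents of its members.

**Corollary 3.** *Let a random positive continuous density on a finite product of connected compact metric spaces factorize over a directed acyclic graph $G$, with mutually independent mechanisms $\theta(x_j|x_{\mathrm{pa}(j)})$. Suppose that $\theta(x_j|x_C)$ is not almost surely a function of the mechanism of $j$ whenever $C$ is ancestral, $j\notin C$ and $\mathrm{pa}(j)\not\subset C$. Then the independent orderings are exactly the topological orderings of $G$.*

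### 4.3 Algorithm and Finite Sample Error Bound

Let $m_p,m_q$ be the mean embeddings of $p,q$ for continuous universal kernels, and regard $R,S$ as elements of $L^2$. On each of these Hilbert spaces, let $\phi$ be the feature map of the kernel $e^{-\|a-b\|^2/2}$. Given $n$ pairs from each of $N$ independent domains, proceed in two steps.

1. In every domain, estimate $m_p,m_q,R,S$.
2. Across domains, compute the empirical cross-covariance $\widehat C_\to$ of $\phi(\widehat m_p)$ and $\phi(\widehat R)$, and $\widehat C_\leftarrow$ of $\phi(\widehat m_q)$ and $\phi(\widehat S)$. Output the direction with the smaller Hilbert–Schmidt norm.

Let $\epsilon_n$ bound $\mathbb E\min\{2,\|\text{error}\|\}$ for all four estimates, and let $\Delta$ be the norm of the population operator $C_\leftarrow$.

**Corollary 4.** *In the setting of Theorem 1, let $(\mathrm I_\to)$ hold and let $E$ not be decoupled. Then $\Delta>0$, and the output is wrong with probability at most $(6N^{-1/2}+8\epsilon_n)/\Delta$.*

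**Remark 2.** The rule combines the two-step scheme of Holzleitner et al. (2023) with the dependence criterion of Gretton et al. (2005), used as in Huang et al. (2020). What is new is that $\Delta>0$ is proved. Histograms on sufficiently slowly refined partitions give $\epsilon_n\to0$ for every $E$, so the rule is consistent.

## 5 Structure of Reversible Meta-Distributions

This section states the steps leading to Theorem 1. Their proofs are in Section 8. Every statement also holds with the two variables exchanged.

### 5.1 Notation

Let $\mu,\nu$ be the laws of $p,q$, and write $p(f)=\int fp\,dx$. We view $R$ in $C(\mathcal X;L^1(\mathcal Y))$, with norm $\|R\|=\sup_x\|R(x,\cdot)\|_1$. The means $\bar R$ and $\bar p\in L^1$ exist as Bochner integrals, and $\bar p>0$ almost everywhere.

A kernel in this space acts on functions by $Rg(x)=\int R(x,y)g(y)\,dy$, which is continuous for bounded $g$. It acts on signed densities by $m\mapsto mR$. The latter operator is compact on $L^1$, since it maps the unit ball into the closed absolutely convex hull of a compact set. Bayes' rule reads
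$$(fp)R=(Sf)\,q,\qquad(gq)S=(Rg)\,p.\tag{3}$$

Let $V_{\mathcal X}\subset L^1(\mathcal X)$ be the closed span of $\{p'-p'':p',p''\in\operatorname{supp}\mu\}$, and define $V_{\mathcal Y}$ likewise. For an operator $A$ that leaves $V_{\mathcal X}$ invariant, let $\|A\|_V$ be its norm on that space and $r(A)=\lim_k\|A^k\|_V^{1/k}$ its spectral radius there. The covariance operator of the regressor in Eq. (2) is
$$\Gamma_{\mathcal X}f=\mathbb E\big[(p(f)-\bar p(f))(p-\bar p)\big]\in V_{\mathcal X}.$$

For $f\in C(\mathcal X)$, let $p^f=e^fp/p(e^f)$. A *test function* is a map $\Phi(p)=\varphi(p(h))$ with $h\in C(\mathcal X;\mathbb R^d)$ and $\varphi\in C^\infty(\mathbb R^d)$. We put
$$\partial_f\Phi(p)=\tfrac{d}{dt}\Phi(p^{tf})\big|_{t=0}=\nabla\varphi(p(h))\cdot\operatorname{Cov}_p(f,h)$$
and, for $s\in\mathbb R$,
$$\ell^{\mathcal X}_{s,f}(\Phi)=\mathbb E\big[\partial_f\Phi(p)-s\,(p(f)-\bar p(f))\,\Phi(p)\big].\tag{4}$$
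The *conjugate directions* form the linear space $\mathcal T_s(\mu)=\{f\in C(\mathcal X):\ell^{\mathcal X}_{s,f}\equiv0\}$.

**Remark 3.** For $f\in\mathcal T_s(\mu)$ and $s>0$, the test functions $\prod_ip(h_i)$ give
$$\mathbb E[p(f)\mid X_{1:n}]=\frac{s\,\bar p(f)+\sum_{i\le n}f(X_i)}{s+n}.$$
The Bayes regression on an unlabeled sample is then affine in its empirical measure. Diaconis and Ylvisaker (1979) characterized conjugate priors by this property.

### 5.2 Assumptions

**Standing assumptions.**

(A1) The spaces and domains are as in Subsection 2.1. Connectedness is not assumed.

(A2) $E$ is reversible.

**Auxiliary assumption.** Fix $x_0,y_0$ and define the odds ratio
$$K(x,y)=\frac{\theta(x,y)\,\theta(x_0,y_0)}{\theta(x,y_0)\,\theta(x_0,y)}.$$

(B) $K$ is almost surely equal to a fixed function.

Assumption (B) is used only where stated, and it is removed at the end by conditioning.

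### 5.3 Preliminaries

We use the following published results.

- *Doob's theorem* (see Miller 2018). For an identifiable measurable model with Polish parameter and sample spaces, and for prior-almost every $\theta_0$, the posterior converges weakly to $\delta_{\theta_0}$ almost surely under sampling from $\theta_0$.
- *Continuity of the spectral radius* (Newburgh 1951). If operators on a Banach space converge in norm to a compact operator, then their spectral radii converge to its spectral radius.
- *Hadamard's theorem* (Conway 1978, Chapter XI). An entire function with $|L(t)|\le e^{c|t|}$ and $L(0)=1$ equals $e^{L'(0)t}\prod_z(1-t/z)e^{t/z}$, where $z$ runs over its zeros with multiplicity.
- *Gaussian kernels* on separable Hilbert spaces are characteristic (Ziegel et al. 2024).

Let $E_n$ denote a posterior, with density proportional to $\prod_{i\le n}\theta(x_i,y_i)$ with respect to $E$. A subscript $n$ marks laws and means under $E_n$.

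**Lemma 5.**

*(a) For almost every $K$, the conditional law of $\theta$ given $K$ is reversible and has the same $\mu,\nu$.*

*(b) Every posterior is reversible and equivalent to $E$, and $\mu_n(dp)\propto\prod_{i\le n}p(x_i)\,\mu(dp)$. For almost every $\theta_0$, with conditionals $R_0,S_0$, there are posteriors such that $\mathbb E_n\|R-R_0\|+\mathbb E_n\|S-S_0\|\to0$.*

*(c) Almost surely $V_{\mathcal X}R\subset V_{\mathcal Y}$. Hence also $V_{\mathcal X}\bar R\subset V_{\mathcal Y}$.*

*(d) Under (B), there is $c>1$ with $1/c\le\rho\le c$ almost surely. With $\tau=1-1/c$, we have $\|mR\|_1\le\tau\|m\|_1$ whenever $\int m=0$.*

The next lemma describes the conjugate directions.

**Lemma 6.**

*(a) We have $f\in\mathcal T_s(\mu)$ if and only if, for some $b\in\mathbb R$, all $t\in\mathbb R$ and all measurable $\Phi\ge0$,*
$$\mathbb E\big[\Phi(p^{tf})\,e^{tb}\,p(e^{tf})^{-s}\big]=\mathbb E\,\Phi(p).\tag{5}$$
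*In that case $b=s\bar p(f)$, and the law of $p^{tf}$ is equivalent to $\mu$.*

*(b) $\mathcal T_{s+n}(\mu_n)=\mathcal T_s(\mu)$.*

*(c) $\mathcal T_s(\mu)$ is finite-dimensional. If it contains a nonconstant function, then $s>0$.*

The normal equations of Eq. (2), and an extension of them to test functions, carry conjugate directions from one variable to the other.

**Lemma 7.**

*(a) For bounded measurable $f$,*
$$(f\bar p)\bar R=(\bar Sf)\,\bar q,\qquad(\Gamma_{\mathcal X}f)\bar R=\Gamma_{\mathcal Y}(\bar Sf).\tag{6}$$

*(b) For continuous $f$ and every test function $\Psi$ on $\mathcal D(\mathcal Y)$,*
$$\mathbb E_R\,\ell^{\mathcal X}_{s,f}\big(\Psi(\,\cdot\,R)\big)=\ell^{\mathcal Y}_{s,\bar Sf}(\Psi).\tag{7}$$

*(c) If $f\in\mathcal T_s(\mu)$, then $\bar Sf\in\mathcal T_s(\nu)$, and $Sf\in\mathcal T_s(\nu)$ almost surely.*

### 5.4 Structure Result

The number $r(RS)$ measures how much of the variation of $p$ survives repeated passage through the two conditionals of a domain. We distinguish whether it vanishes.

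**Lemma 8.** *Assume (B) and $r(RS)=0$ almost surely. Then $q=\bar pR$ almost surely, and $\rho$ is almost surely equal to a fixed function.*

The other case is the main step. The normal equations make Eq. (4) vanish on affine test functions for a suitable $f$. Near a single domain, a spectral gap extends this to all test functions.

**Lemma 9.** *Assume (B) and $r(RS)>0$ with positive probability. Then there are $s>0$, $f\in\mathcal T_s(\mu)$ and $g\in\mathcal T_s(\nu)$ such that each of $Sf$ and $Rg$ is nonconstant with positive probability.*

Counting the zeros of a moment generating function turns such a direction into an integer-valued one. A related lattice phenomenon is known for affine processes on compact state spaces (Krühner and Larsson 2018).

**Lemma 10.** *Let $g\in\mathcal T_s(\nu)$, and let $Rg$ be nonconstant with positive probability. Then $\mathcal T_s(\mu)$ contains a nonconstant integer-valued function.*

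Together, these lemmas give our general result.

**Theorem 11.** *Assume (A1) and (A2). Then $E$ is decoupled, or there is $s>0$ such that each of $\mathcal T_s(\mu)$ and $\mathcal T_s(\nu)$ contains a nonconstant continuous integer-valued function.*

## 6 Examples

**Label shift.** Let the cause be a label in $\{0,1\}$, and let $\mathcal Y=[0,1]^d$. Let the class proportion $\pi$ have any nondegenerate law. Let the pair of class densities have any law independent of $\pi$, under which they differ with positive probability. Then
$$q-\mathbb E[q\mid R]=(\pi-\bar\pi)\big(R(1,\cdot)-R(0,\cdot)\big)$$
is not almost surely zero, so $E$ is responsive. By Theorem 1, the feature marginal and the label posterior are dependent, however the class densities are randomized.

**Decoupled domains.** On $[0,1]^2$, take independent $a,b,c\in(-1,1)$ and
$$p=1+a\cos2\pi x,\qquad q=1+b\cos2\pi y,\qquad\rho=1+c\cos\pi x\cos\pi y.$$
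Then $pq\rho$ is a density with marginals $p,q$. The exception in Theorem 1 therefore occurs with dependent $X,Y$ and with all factors varying.

**Connectedness cannot simply be dropped.** A Dirichlet law on $2\times2$ tables is reversible and responsive. The integer-valued directions of Theorem 11 are the row and column indicators.

**Compactness cannot be dropped.** Let $\theta=\mathcal N(a,\Sigma)$ on $\mathbb R^2$, with $\Sigma_{12}\ne0$ and $a\sim\mathcal N(0,\Sigma)$. Then $p$ is determined by $a_1$, and $R$ by the independent variable $a_2-a_1\Sigma_{12}/\Sigma_{11}$. By symmetry $E$ is reversible, although $p$ and $q$ are dependent.

## 7 Conclusion and Future Work

Reading independent mechanisms as linear functional regressions yields an exact description of when they determine the causal direction. For positive continuous densities on compact spaces, one of them connected, the direction is ambiguous only for decoupled domains. Otherwise it can be recovered consistently, and unlabeled effects are informative about their causes.

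The result is qualitative: we do not bound $\Delta$ from below, or the sample sizes in Corollary 2 from above. Such bounds are left open, as are hidden confounders and the classification on unbounded spaces.

## 8 Proofs

**Proof of Lemma 5.** (a) The odds ratio is unchanged when $\theta$ is replaced by $R$. Hence $K$ is a function of $R$, and the conditional law of $(p,R)$ given $K$ is $\mu\otimes\mathrm{Law}(R\mid K)$. The same argument applies to $(q,S)$.

(b) The likelihood is positive and equals both $\prod p(x_i)\prod R(x_i,y_i)$ and $\prod q(y_i)\prod S(y_i,x_i)$. Reweighting a product measure by a product gives a product measure, which proves the first claim. The second follows from Doob's theorem, because $\|R-R_0\|+\|S-S_0\|$ is bounded and continuous in $\theta$.

(c) The support of the law of $(p,R)$ is the product of the two supports. By continuity, $p'R\in\operatorname{supp}\nu$ for all $p'\in\operatorname{supp}\mu$ and all $R$ in the support of its law. Now take differences and closed spans.

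(d) Write $\theta=K(x,y)u(x)v(y)$ with $u,v>0$. Then
$$\rho(x,y)=\frac{K(x,y)\iint Kuv}{\int K(x,y')v(y')\,dy'\,\int K(x',y)u(x')\,dx'},$$
so $c=2(\max K/\min K)^2$ works. The kernel $R(x,y)-q(y)/c$ is nonnegative with mass $\tau$, and it acts like $R$ on every $m$ of integral zero. ∎

**Proof of Lemma 6.** (a) Let $f\in\mathcal T_s(\mu)$ and $b=s\bar p(f)$. For a test function $\Phi$, put
$$\Psi_t(p)=\Phi(p^{tf})\,e^{tb}\,p(e^{tf})^{-s}.$$
This is a test function, since $p(e^{tf})$ is bounded away from zero. It satisfies
$$\Psi_{t+u}(p)=\Psi_t(p^{uf})\,e^{ub}\,p(e^{uf})^{-s}.$$
Differentiating at $u=0$ gives $\frac d{dt}\mathbb E\Psi_t=\ell^{\mathcal X}_{s,f}(\Psi_t)=0$. Thus Eq. (5) holds for test functions. These determine finite measures on $\mathcal D(\mathcal X)$, because countably many maps $p\mapsto p(h)$ separate points and hence generate the Borel sets. So Eq. (5) holds in general, and the positivity of the weight gives the equivalence of laws.

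Conversely, differentiate Eq. (5) at $t=0$. The choice $\Phi=1$ gives $b=s\bar p(f)$, and a general test function then gives $\ell^{\mathcal X}_{s,f}(\Phi)=0$.

(b) The function $L(p)=\prod_{i\le n}p(x_i)$ satisfies
$$L(p^{tf})=L(p)\,e^{t\sum_if(x_i)}\,p(e^{tf})^{-n}.$$
Replacing $\Phi$ by $\Phi L$ turns Eq. (5) for $(\mu,s)$ into Eq. (5) for $(\mu_n,s+n)$. Replacing $\Phi$ by $\Phi/L$ gives the converse.

(c) We use the classical packing argument against invariant measures in infinite dimensions. Let $\operatorname{osc}f=\max f-\min f$, and choose $a>0$ such that $B=\{p:\operatorname{osc}\log p\le a\}$ has $\mu(B)>0$.

Suppose that $\mathcal T_s(\mu)$ is infinite-dimensional. On its subspace $\{f(x_0)=0\}$, osc is a norm. Riesz's lemma gives $f_1,f_2,\dots$ in this subspace with $\operatorname{osc}f_j=5a$ and $\operatorname{osc}(f_i-f_j)>2a$ for $i\ne j$. The events $\{p^{f_j}\in B\}$ are disjoint. For $t=1$, the weight in Eq. (5) is at most $e^{5a|s|}$, so each event has probability at least $e^{-5a|s|}\mu(B)$. This is impossible.

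Finally, $\Phi(p)=p(f)$ gives $\mathbb E\operatorname{Var}_p(f)=s\operatorname{Var}(p(f))$. The left side is positive for nonconstant $f$, so $s>0$. ∎

**Proof of Lemma 7.** (a) Take expectations in Eq. (3), using $(\mathrm I_\to)$ on the left and $(\mathrm I_\leftarrow)$ on the right. This gives the first identity, and in particular $\bar p(f)=\bar q(\bar Sf)$. Since $p(f)=q(Sf)$, the same two independences give
$$(\Gamma_{\mathcal X}f)\bar R=\mathbb E\big[(p(f)-\bar p(f))\,pR\big]=\mathbb E\big[(q(Sf)-\bar q(\bar Sf))\,q\big]=\Gamma_{\mathcal Y}(\bar Sf).$$

(b) By $(\mathrm I_\to)$, the separate averages over $p$ and $R$ on the left of Eq. (7) form one average over $\theta$. Let $\Psi(q)=\psi(q(h))$. Eq. (3) gives $\operatorname{Cov}_p(f,Rh)=\operatorname{Cov}_q(Sf,h)$, so the left side equals
$$\mathbb E\big[\nabla\psi(q(h))\cdot\operatorname{Cov}_q(Sf,h)-s\,(q(Sf)-\bar q(\bar Sf))\,\Psi(q)\big].$$
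The integrand is affine in $S$. By $(\mathrm I_\leftarrow)$, we may replace $S$ by $\bar S$.

(c) The first claim follows from Eq. (7). Applied to a posterior, together with Lemma 6(b), it gives $\bar S_nf\in\mathcal T_{s+n}(\nu_n)=\mathcal T_s(\nu)$. For almost every $\theta_0$, Lemma 5(b) provides posteriors with $\bar S_nf\to S_0f$ uniformly. The space $\mathcal T_s(\nu)$ is finite-dimensional and hence closed, so it contains $S_0f$. ∎

**Proof of Lemma 8.** Fix a domain for which $r(RS)=0$ and both inclusions of Lemma 5(c) hold. Let $p'\ne p''$ lie in $\operatorname{supp}\mu$, and let $fp$ be the multiple of $p'-p''$ with $p(f^2)=1$. By Eq. (3), $R$ and $S$ are adjoint between $L^2(q)$ and $L^2(p)$. Jensen's inequality for the spectral measure of $RS$ gives
$$q\big((Sf)^2\big)^k\le\langle f,(RS)^kf\rangle_{L^2(p)}\le\|f\|_\infty\,\|fp\|_1\,\|(RS)^k\|_V.$$
Taking $k$-th roots shows that $Sf=0$, and so $(fp)R=0$. Hence $V_{\mathcal X}R=0$.

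Next let $gq$ be a difference of two elements of $\operatorname{supp}\nu$. Then $(gq)S\in V_{\mathcal X}$, so $(gq)SR=0$. Integrating against $g$ gives $p((Rg)^2)=0$, and so $(gq)S=0$. Hence $V_{\mathcal Y}S=0$.

Since $p-\bar p\in V_{\mathcal X}$ and $q-\bar q\in V_{\mathcal Y}$, we obtain $q=\bar pR$ and $p=\bar qS$ almost surely. Equivalently,
$$\int\rho(x,y)\,\bar p(x)\,dx=1=\int\rho(x,y)\,\bar q(y)\,dy.$$
We finish with the usual uniqueness argument for matrix scaling. Let $\rho,\rho'$ satisfy these equations and have the same odds ratio. Then $\log(\rho'/\rho)=a(x)+b(y)$, and therefore
$$\iint(\rho'-\rho)\log(\rho'/\rho)\,\bar p\,\bar q\,dx\,dy=0.$$
The integrand is nonnegative, so $\rho=\rho'$. ∎

**Proof of Lemma 9.**

**Step 1: Localization.** Choose $\theta_0\in\operatorname{supp}E$ with $r(R_0S_0)>0$, together with posteriors as in Lemma 5(b). Being equivalent to $E$, these posteriors have the same $V_{\mathcal X}$, $V_{\mathcal Y}$, $c$ and $\tau$. Since $\tau<1$, there is $k$ with
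$$\tau^k\,\|(R_0S_0)^k\|_V<r(R_0S_0)^k.$$
Let $A_j=R^{(1)}S^{(1)}\cdots R^{(j)}S^{(j)}$, where all $2j$ factors are independent and distributed as $R$ and $S$ under $E_n$. Every factor has norm one, so Lemma 5(b) gives $\mathbb E_n\|A_k\|_V\to\|(R_0S_0)^k\|_V$.

Moreover, $\bar R_n\bar S_n$ converges in norm to the compact operator $R_0S_0$, so the spectral radii converge. We can thus fix $n$ such that $\beta:=r(\bar R_n\bar S_n)$ satisfies
$$\tau^k\,\mathbb E_n\|A_k\|_V<\beta^k.\tag{8}$$
In Steps 2 and 3 we work under this posterior and omit the subscript $n$.

**Step 2: A common eigenfunction.** The compact operator $\bar R\bar S$ on the complexification of $V_{\mathcal X}$ has an eigenvalue $\beta'$ with $|\beta'|=\beta>0$. Let $m$ be a corresponding eigenvector.

By Lemma 5(d), $|m\bar R|\le c\|m\|_1\bar q$, so $m\bar R=g\bar q$ with $g$ bounded. Eq. (6) gives $\beta'm=(g\bar q)\bar S=(\bar Rg)\bar p$. Hence $m=f\bar p$ with $f$ continuous. Using Eq. (6) again,
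$$\bar R\bar Sf=\beta'f,\qquad\beta'\,\bar p(|f|^2)=\bar q(|\bar Sf|^2).$$
Thus $\beta'=\beta$, and the real eigenspace in $V_{\mathcal X}$ has the form $\{f\bar p:f\in F\}$ for a nonzero finite-dimensional space $F\subset C(\mathcal X)$. All $f\in F$ satisfy $\bar p(f)=0$.

For $f\in F$, the second identity in Eq. (6) gives
$$(\Gamma_{\mathcal X}f)\bar R\bar S=\Gamma_{\mathcal X}(\bar R\bar Sf)=\beta\,\Gamma_{\mathcal X}f.$$
So $f\mapsto\Gamma_{\mathcal X}f/\bar p$ maps $F$ into itself. This map is symmetric and nonnegative in $L^2(\bar p)$, because $\int h\,\Gamma_{\mathcal X}f=\operatorname{Cov}(p(f),p(h))$. Choose a nonzero $f\in F$ with $\Gamma_{\mathcal X}f=\gamma f\bar p$.

If $\gamma=0$, then $p(f)$ is constant on $\operatorname{supp}\mu$. In that case $f$ annihilates $V_{\mathcal X}$, which contains $f\bar p$, and so $f=0$. Therefore $\gamma>0$.

Put $s'=1/\gamma-1$ and $\ell=\ell^{\mathcal X}_{s',f}$. The functional $\ell$ vanishes on constants. For $\Phi(p)=p(h)$, the law of total covariance gives
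$$\ell(\Phi)=\bar p(fh)-(1+s')\operatorname{Cov}(p(f),p(h))=0.$$
Hence $\ell$ vanishes on all affine test functions.

**Step 3: All test functions.** Apply Eq. (7) once in each direction, and use $\bar R\bar Sf=\beta f$. This gives $\mathbb E\,\ell(\Phi(\cdot A_1))=\beta\,\ell(\Phi)$ for every test function $\Phi(p)=\varphi(p(h))$. By induction,
$$\beta^j\,\ell(\Phi)=\mathbb E\,\ell\big(\Phi(\,\cdot\,A_j)\big).\tag{9}$$
Fix a realization $A$ of $A_j$, put $w=\bar p(Ah)$, and define the Taylor remainder
$$\Phi_A(p)=\varphi(p(Ah))-\varphi(w)-\nabla\varphi(w)\cdot(p(Ah)-w).$$
By Step 2, $\ell(\Phi(\cdot A))=\ell(\Phi_A)$. For $p\in\operatorname{supp}\mu$, Lemma 5(d) gives
$$\|(p-\bar p)A\|_1\le2\min\{\tau^j,\|A\|_V\},\qquad\big\|\big((f-p(f))p\big)A\big\|_1\le2\|f\|_\infty\tau^j.$$
All arguments of $\varphi$ lie in a fixed compact convex set. With constants depending only on $\Phi$ and $f$, it follows that
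$$|\Phi_A(p)|\le C\,\|(p-\bar p)A\|_1^2\le C'\tau^j\|A\|_V$$
and
$$|\partial_f\Phi_A(p)|=\big|\big(\nabla\varphi(p(Ah))-\nabla\varphi(w)\big)\cdot\operatorname{Cov}_p(f,Ah)\big|\le C'\tau^j\|A\|_V.$$

Now take $j=ik$. By Lemma 5(c) and independence, $\mathbb E\|A_{ik}\|_V\le(\mathbb E\|A_k\|_V)^i$. Eq. (9) yields
$$|\ell(\Phi)|\le C''\left(\frac{\tau^k\,\mathbb E\|A_k\|_V}{\beta^k}\right)^{i},$$
with $C''$ independent of $i$. By Eq. (8), the right side tends to zero. So $\ell\equiv0$.

**Step 4: Return to $E$.** We have found a nonconstant $f\in\mathcal T_{s'}(\mu_n)$. By Lemma 7(c), $g:=\bar S_nf$ lies in $\mathcal T_{s'}(\nu_n)$. With $s=s'-n$, Lemma 6 gives $f\in\mathcal T_s(\mu)$, $g\in\mathcal T_s(\nu)$ and $s>0$.

The function $\bar R_ng=\beta f$ is nonconstant, and hence so is $g=\bar S_nf$. Therefore $Rg$ and $Sf$ are each nonconstant with positive probability under $E_n$, and thus under $E$. ∎

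**Proof of Lemma 10.** Define the entire functions
$$L_x(t)=\int e^{tg(y)}R(x,y)\,dy.$$
For real $t$, consider the domain $\theta_t(x,y)=q^{tg}(y)S(y,x)$. By $(\mathrm I_\leftarrow)$ and Lemma 6(a), its law is equivalent to $E$. Its forward conditional is $R_t(x,y)=e^{tg(y)}R(x,y)/L_x(t)$, so $R_tg(x)=L_x'(t)/L_x(t)$.

By Lemma 7(c), almost surely $R_tg\in\mathcal T_s(\mu)$ for all rational $t$. Fix a domain with this property for which $Rg$ is nonconstant.

Since $\mathcal T_s(\mu)$ is finite-dimensional, there are points $x_1,\dots,x_d$ and functions $f_1,\dots,f_d\in\mathcal T_s(\mu)$ such that $h=\sum_jh(x_j)f_j$ for all $h\in\mathcal T_s(\mu)$. Hence, for every $x$,
$$\frac{L_x'(t)}{L_x(t)}=\sum_{j=1}^df_j(x)\,\frac{L_{x_j}'(t)}{L_{x_j}(t)}.$$
This holds for rational $t$, and so it is an identity of meromorphic functions. Let $k_z(x)\in\{0,1,2,\dots\}$ be the order of vanishing of $L_x$ at $z\in\mathbb C$. Comparing residues at $z$ gives
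$$k_z=\sum_jk_z(x_j)\,f_j\in\mathcal T_s(\mu).$$

Suppose that every $k_z$ is constant. Then all $L_x$ have the same zeros, and Hadamard's theorem gives
$$L_x(t)/L_{x'}(t)=e^{t\,(Rg(x)-Rg(x'))}.$$
For real $t$, the left side is at most $\max R/\min R$. This forces $Rg(x)=Rg(x')$ for all $x,x'$, a contradiction. So some $k_z$ is nonconstant. ∎

**Proof of Theorem 11.** Suppose that the second alternative fails. By Lemma 5(a), almost every conditional law given $K$ satisfies (A2) and (B), with the same $\mu,\nu$. Lemmas 9 and 10, the latter applied in both directions, show that $r(RS)=0$ almost surely under each of these laws.

By Lemma 8, almost surely $q=\bar pR$ and $\rho$ is a function of $K$. Then $(q,\rho)$ is a function of $R$, so it is independent of $p$. Also, $\rho$ is a function of $S$, so it is independent of $q$. Thus $E$ is decoupled. ∎

**Proof of Theorem 1.** If $E$ is decoupled, then $R=q\rho$ is independent of $p$, and $S=p\rho$ is independent of $q$. So $E$ is reversible.

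For the converse, we exclude the second alternative of Theorem 11. On a connected space, a continuous integer-valued function is constant. Suppose instead that $p\ge a>0$ almost surely, and let $f\in\mathcal T_s(\mu)$. By Lemma 6(a), almost surely $p^{tf}\ge a$ for all $t\in\mathbb N$. For nonconstant $f$, however, $p^{tf}\to0$ at a minimizer of $f$. So $f$ is constant. The case $q\ge a$ is symmetric.

Finally, if $E$ is decoupled, conditioning the identity $q=pR$ on $(q,\rho)$ gives $q=\bar pR$. Hence a decoupled $E$ is not responsive. ∎

**Proof of Corollary 2.** Under $(\mathrm I_\to)$, the posterior of $R$ given $X_{1:n+m+1},Y_{1:n}$ is its prior reweighted by $\prod_{i\le n}R(X_i,Y_i)$. It does not involve the unlabeled inputs, which proves the first claim. If $E$ is decoupled, the same argument applies in the other direction.

Conversely, suppose that all anticausal informations vanish. Then, for every $j$, the law of $X_j$ given $X_{1:j-1},Y_{1:\infty}$ depends only on $X_{1:j-1},Y_{1:j}$. So the law of $X_{1:n}$ given $Y_{1:\infty}$ depends only on $Y_{1:n}$. Since $q$ is a function of $Y_{1:\infty}$, for continuous $f_i$ the quantity
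$$\mathbb E\Big[\prod_{i\le n}f_i(X_i)\,\Big|\,q,Y_{1:n}\Big]=H(q,Y_{1:n}),\qquad H(q,y):=\mathbb E\Big[\prod_{i\le n}Sf_i(y_i)\,\Big|\,q\Big],$$
is a function of $Y_{1:n}$ alone. The equality uses that $Y_{1:n}$ and $S$ are independent given $q$.

The law of $(q,Y_{1:n})$ is equivalent to $\nu\otimes dy^{\otimes n}$. Thus $H(\cdot,y)$ is almost surely constant for almost every $y$, and by continuity for every $y$. The bounded variables $Sf(y)$, which generate $\sigma(S)$, therefore have joint moments given $q$ that do not depend on $q$. So $(\mathrm I_\leftarrow)$ holds, and $E$ is decoupled by Theorem 1. ∎

**Proof of Corollary 3.** In a topological ordering the conditionals are the mechanisms, so the ordering is independent.

Suppose that an independent ordering is not topological. Let $j$ be its first node with a parent placed later, and let $C$ be the set of predecessors of $j$. Then $C$ is ancestral, so it contains no descendant of $j$. The set $D=\mathrm{pa}(j)\setminus C$ is nonempty.

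Fix $x_C$, and consider the random domain $\theta(x_D,x_j|x_C)$. Its factor $\theta(x_D|x_C)$ depends only on mechanisms of non-descendants of $j$, while $\theta(x_j|x_D,x_C)$ is given by the mechanism of $j$. These two factors are independent. In the other direction, $\theta(x_j|x_C)$ is given by the factor of $j$ in the ordering, while $\theta(x_D|x_j,x_C)$ depends only on later factors. These two are independent as well.

By Theorem 1, $\theta(x_j|x_C)$ is almost surely a function of the mechanism of $j$. This holds simultaneously on a countable dense set of $x_C$, and by continuity for all $x_C$. It contradicts the hypothesis. ∎

**Proof of Corollary 4.** The product of two Gaussian kernels is the Gaussian kernel on the direct sum of the spaces, which is characteristic. A population cross-covariance is the difference between the embeddings of the joint law and of the product of its marginals. It therefore vanishes exactly under independence. The maps from $p,q,R,S$ into their Hilbert spaces are continuous and injective, so they preserve the generated $\sigma$-fields. Hence $C_\to=0$, and $\Delta>0$ by Theorem 1.

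Each empirical cross-covariance is built from three averages of unit vectors. With exact inputs, its expected error is at most $3N^{-1/2}$. Since $\|\phi(a)-\phi(b)\|\le\min\{2,\|a-b\|\}$, estimating the inputs adds at most $4\epsilon_n$. A wrong output requires
$$\|\widehat C_\to\|+\|\widehat C_\leftarrow-C_\leftarrow\|\ge\Delta,$$
and Markov's inequality gives the bound. ∎
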